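\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Cost}{\mathbf{Cost}}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Online Optimization: Chasing Comparators of Bounded Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regret is usually bounded in terms of the path length of the comparator. When the learner also pays for its own movement, the best possible coefficient of this length in $\Real^d$ was recently shown to be of order $d$. We show that the coefficient is governed by the ratio $B$ between the top speed and the average speed of the comparator. For $T$ arbitrary convex losses or constraints, we give a deterministic algorithm with coefficient $\cO(\sqrt{d\log(dB\log T)})$. We also prove a lower bound of order $\sqrt{d\min\{d,\log(eB),\log T/\log d\}}$. Over a wide range of parameters the optimal coefficient is therefore $\Theta(\sqrt{d\log B})$. In particular, a steadily drifting comparator can be chased with ratio $\cO(\sqrt{d\log d})$ over exponentially long horizons, where the previous guarantee was $d$.
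\end{abstract}

\section{Introduction}

We study a learner who chooses points $x_1,\ldots,x_T\in\Real^d$ against convex losses $f_1,\ldots,f_T$ and is compared with a moving benchmark $u_1,\ldots,u_T$. Since \cite{zinkevich}, the difficulty of the benchmark has been measured by its {\it path length}
\[
C_T(u)\triangleq\sum_{t=1}^T\norm{u_t-u_{t-1}}.
\]
Jadbabaie, Rakhlin, Shahrampour and Sridharan \cite{jrss} asked how this quantity interacts with the predictability of the losses. With perfect gradient predictions, their bound on dynamic regret is $\cO(1+C_T(u))$ on a bounded domain. The horizon disappears, and only the regularity of the comparator remains.

That guarantee places no limit on the movement of the learner. A natural next step is to hold both sequences to the same standard. Let the learner see a nonnegative loss $f_t$ before choosing $x_t$, and charge it
\[
\Cost_T\triangleq\sum_{t=1}^Tf_t(x_t)+C_T(x).
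\]
This is {\it convex function chasing}. When $f_t$ is zero on a convex set and infinite elsewhere, it is the {\it convex body chasing} problem of Friedman and Linial \cite{fl}, who proved a lower bound of $\sqrt d$ on the competitive ratio. A finite ratio in every dimension was first obtained in \cite{blls}. Sellke \cite{sellke} and Argue et al.\ \cite{aggt} improved it to $\cO(\min\{d,\sqrt{d\log T}\})$. Christianson \cite{christianson} recently proved that $\Omega(d)$ is necessary, in every norm. In contrast, {\it nested} sets can be chased with ratio $\cO(\sqrt{d\log d})$ \cite{bklls}, and in fact $\cO(\sqrt d)$ \cite{nested}.

These results settle the worst case. They do not say which comparators are responsible for the jump from $\sqrt d$ to $d$. We show that the answer lies in a feature that path length ignores, the {\it burstiness}
\[
B(u)\triangleq\frac{T\max_t\norm{u_t-u_{t-1}}}{C_T(u)}\in[1,T].
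\]

Our main contribution is an algorithm whose ratio against comparators of burstiness at most $B$ is $\cO(\sqrt{d\log(dB\log T)})$. The losses and sets are arbitrary, and need not be nested, smooth or slowly varying. The choice $B=T$ recovers the bound of \cite{sellke,aggt} for $T\ge d$. For $B\le\mathrm{poly}(d)$, the dependence on the horizon improves exponentially. The algorithm follows a Steiner point of the work function with a lag, and perturbs the work function along the changes of its own direction of motion.

Our second contribution is a lower bound that accounts for both $B$ and $T$. It shows that the factor $\sqrt{\log B}$ is necessary. It also shows that the classical bound $\min\{d,\sqrt{d\log T}\}$ is tight up to $\sqrt{\log d}$ for every $T\ge3d$. Finally, we apply the upper bound to comparators with predictable speed, and to dynamic regret when the loss is revealed after the action.

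\section{Preliminaries and Problem Formulation}

\subsection{Notation}
Throughout, $d\ge2$, $T\ge3$, and all paths start at $x_0=u_0=0$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Delta y_t=y_t-y_{t-1}$, and $c,C$ for positive universal constants. The losses $f_t:\Real^d\to[0,\infty]$ are convex, lower semicontinuous and not identically infinite. For $1\le B\le T$ define
\[
C_T^B(u)\triangleq\max\Big\{C_T(u),\ \frac TB\max_t\norm{\Delta u_t}\Big\},\qquad
K_B\triangleq\min\Big\{d,\sqrt{d\log(dB\log T)}\Big\}.
\]
Thus $C_T^B(u)=C_T(u)$ whenever $B(u)\le B$.

For convex body chasing, let $\CR(d,B,T)$ be the infimum of all $K$ with the following property: some online algorithm, possibly randomized, satisfies $\E\, C_T(x)\le K\,C_T^B(u)$ for every fixed sequence of $T$ closed convex sets and every feasible path $u$. The usual competitive ratio is $\CR(d,T,T)$.

\subsection{Existing bounds with movement costs}
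The table lists bounds on the Euclidean ratio.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Reference & Setting & Ratio\\\hline
\cite{sellke,aggt} & general & $\cO(\min\{d,\sqrt{d\log T}\})$\\\hline
\cite{christianson} & general, unrestricted $T$ & $\Omega(d)$\\\hline
\cite{fl,nested} & nested sets & $\Theta(\sqrt d)$\\\hline
This paper & general, burstiness $B$ & $\cO(\sqrt{d\log(dB\log T)})$\\\hline
This paper & half-spaces, burstiness $B$ & $\Omega(\sqrt{d\min\{d,\log(eB),\log T/\log d\}})$\\\hline
\end{tabular}
\end{center}
To our knowledge, the first row was the best upper bound even for $B=1$. For Lipschitz losses on a bounded domain, dynamic regret with movement cost can also be bounded by $\cO(\sqrt{T(1+C_T(u))})$ \cite{zjly}. That bound is free of the dimension but grows polynomially with the horizon.

We use one earlier theorem, and only for the branch $d$ of the minimum in $K_B$. By \cite[Proposition 2.1 and Theorem 4.1]{sellke}, for finite nonnegative convex losses there is an online algorithm with
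\begin{equation}\label{eq:sellke}
\sum_tf_t(x_t)\le\mathrm{OPT},\qquad C_T(x)\le d\cdot\mathrm{OPT},\qquad\text{where }\ \mathrm{OPT}=\min_u\Big\{\sum_tf_t(u_t)+C_T(u)\Big\}.
\end{equation}

\subsection{Comparison of Length and Speed}
A path of constant speed has $B(u)=1$, and a path with a single jump has $B(u)=T$. A path that moves at constant speed during an unknown fraction $\alpha$ of the rounds, and rests otherwise, has $B(u)=1/\alpha$. All three can have the same length.

A bound on $B$ concerns one unknown path and does not make the losses vary slowly. For example, the requests may be arbitrary half-spaces containing a slowly drifting point. Consecutive requests are then unrelated, and the learner may never be able to locate the point.

\section{Main Results}

We first assume that the learner knows $L\ge0$, $P>0$ and $B$ such that
\begin{equation}\label{eq:promise}
\sum_{t=1}^Tf_t(u_t)\le L\quad\text{and}\quad C_T^B(u)\le P\quad\text{for some path }u.
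\end{equation}
Theorem~\ref{thm:adaptive} removes this assumption. The algorithm is needed only when $B\le3^d$, since otherwise \eqref{eq:sellke} gives the claimed bound. Fix $\epsilon\in(0,1]$ and set
\begin{gather*}
k=1+\lfloor\log_2(3T)\rfloor,\qquad A=\lceil50dk/\epsilon\rceil,\qquad\eta=1/A,\qquad R=\sqrt{2\log(BA^{17})},\\
\kappa=9\sqrt d,\qquad\lambda=20R/\epsilon,\qquad\Gamma=L/\lambda+2\kappa P,\qquad\tau=\Gamma/T,\qquad b=BP/T.
\end{gather*}
Here $b$ is the speed limit of the comparator, and $b\le B\tau$.

\subsection{Following a Steiner Point with a Lag}
Let $w\in\Real^d$ have density $\pi\propto e^{-\varphi}$, where $\varphi(w)=\sqrt{d^2+d\norm w^2}$, and let $S=\nabla\varphi(w)$. The symbols $\nabla$ and $\partial_e$ denote the gradient and the directional derivative in $w$.

\begin{lemma}\label{lem:tilt}
We have $\norm S\le\sqrt d$, $\E S=0$ and $0\preceq\nabla S\preceq I$. Moreover,
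\[
\E e^{\inner{a,S}}\le e^{\norm a^2/2}\ \ \text{for all }a\in\Real^d,\qquad\E(\norm w-\kappa)_+\le\kappa3^{-d}.
\]
For Lipschitz $F$ and bounded Lipschitz $\chi$,
\begin{equation}\label{eq:parts}
\E[\chi\,\partial_eF]=\E\big[F\,(\chi\inner{e,S}-\partial_e\chi)\big].
\end{equation}
\end{lemma}

Let $z=(z_1,z_2,\ldots)$ be independent standard Gaussians, independent of $w$. After round $r$, the algorithm forms a vector $\xi_r$ that is linear in finitely many new coordinates of $z$. Put $\xi_0=0$, $h_0=0$, and
\begin{equation}\label{eq:h}
h_t(w,z)=\max_{u:\ \norm{\Delta u_r}\le b\ \forall r\le t}\bigg\{\inner{w,u_t}+\sum_{r<t}\inner{\xi_r,u_r}-\sum_{r\le t}\Big(\frac{f_r(u_r)}\lambda+\kappa\norm{\Delta u_r}\Big)\bigg\}.
\end{equation}
This is the conjugate of a perturbed work function. Under \eqref{eq:promise} the maximum is finite and attained, and $h_t$ is convex and Lipschitz. Almost everywhere, its derivatives are those of the objective at any maximizing path. In particular, $X_t=\nabla h_t$ is the endpoint of that path.

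The gradient and Hessian at zero of the smooth convex function $\Phi_t(y)=\E h_t(w+y,z)$ are
\begin{equation}\label{eq:sH}
s_t=\E X_t=\E[h_tS],\qquad H_t=\E[X_tS^\top]=\E[h_t(SS^\top-\nabla S)]\succeq0.
\end{equation}
The point $s_t$ is a variant of the functional Steiner point of \cite{sellke}. We let the learner stay behind it:
\begin{equation}\label{eq:lag}
v_t\in\operatorname*{argmax}_{\norm v\le1}\Big\{\inner{v,s_t-x_{t-1}}-\frac\eta2v^\top H_tv\Big\},\qquad x_t=s_t-\eta H_tv_t.
\end{equation}
Then $x_t=\E[(1-\eta\inner{v_t,S})X_t]$ is still an average of the endpoints $X_t$ with nonnegative weights. Whenever the learner moves, it moves in the direction $v_t$.

\begin{lemma}\label{lem:lag}
The rule \eqref{eq:lag} satisfies $C_T(x)\le\sum_t\inner{v_t,\Delta s_t}+\frac\eta2\sum_t\norm{\Delta H_t}$.
\end{lemma}

\subsection{The Perturbed Steiner Algorithm}
It remains to choose the perturbations. Let $\E'_t$ denote averaging over the coordinates of $z$ used in $\xi_{t-1}$, and put
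\[
\delta_t=\E'_th_t-h_{t-1},\qquad\Sigma=\sum_{t=1}^T\E|\delta_t|.
\]
We divide each round into {\it ticks}, each accounting for at most $\tau$ of this variation. Ticks are numbered $1,\ldots,M$, and $t(n)$ is the round of tick $n$, with $t(0)=0$. The {\it level} $j(n)$ is the exponent of the largest power of two dividing $n$.

\begin{algorithm}[h]
\caption{Perturbed Steiner Algorithm}\label{alg}
\begin{algorithmic}
\STATE Parameters: $L,P,B,\epsilon,T$. Initialize $x_0=v_0=v(0)=0$.
\FOR{$t=1$ to $T$}
\STATE Observe $f_t$ and compute $s_t,H_t$ from \eqref{eq:h} and \eqref{eq:sH}.
\STATE Compute $v_t$ and play $x_t$ as in \eqref{eq:lag}.
\STATE Assign the next $q_t=1+\lfloor\E|\delta_t|/\tau\rfloor$ ticks to round $t$.
\STATE For these ticks, in order, set $v(n)=v_t$ and $e_n=v(n)-v(n-2^{j(n)})$.
\STATE Set $\xi_t=\eta\sum_{n\le3T:\ t(n)=t}z_ne_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

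The variables $w,z$ are integrated out, so the algorithm is deterministic. The next lemma shows that the perturbations are cheap. The reason is that the lag lets $v_t$ change quickly only in directions where $H_t$ is small.

\begin{lemma}\label{lem:budget}
Assume \eqref{eq:promise} and $B\le3^d$. Then $\Sigma\le2\Gamma$, $M\le3T$, and $\sum_tf_t(x_t)\le(1+\epsilon/2)\lambda\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:move}
Under the same assumptions, $\sum_t\inner{v_t,\Delta s_t}\le(3R+3)M\tau$.
\end{lemma}

Lemma~\ref{lem:move} is the main step. Its left side equals $\sum_t\E[\inner{v_t,S}\delta_t]$. The factor $\inner{v_t,S}$ is typically of order one, but $\delta_t$ can concentrate on rare values of $w$ where that factor is of order $\sqrt d$. This is the source of the ratio $d$.

To control these rare values, we use the fact that most vectors $e_n$ are close to combinations of recent vectors of the same level, with very small coefficients. A shift of $w$ along $e_n$ can therefore be imitated by a very small shift of $z$. The error is proportional to the recent displacement of the maximizing path, which the speed limit bounds. The proof borrows linear perturbations from \cite{kv} and the determinant potential from online regression \cite{cbl}. Its exponential cutoff is in the spirit of \cite{jones}.

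\begin{theorem}\label{thm:tuned}
For every $1\le B\le T$, $L\ge0$, $P>0$ and $\epsilon\in(0,1]$, there is a deterministic online algorithm which, under \eqref{eq:promise}, satisfies
\[
\Cost_T\le(1+\epsilon)L+\frac C\epsilon\min\bigg\{d,\sqrt{d\log\frac{dB\log T}\epsilon}\bigg\}\,P.
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
For every nonempty finite $\mathcal B\subset[1,T]$, there is a deterministic online algorithm, knowing only $T$ and $\mathcal B$, such that for all paths $u$ and all $B\in\mathcal B$,
\[
\Cost_T\le C|\mathcal B|\Big(\sum_{t=1}^Tf_t(u_t)+K_B\,C_T^B(u)\Big).
\]
In particular, $\CR(d,B,T)\le CK_B$.
\end{theorem}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
For $T\ge3d$ and $1\le B\le T$,
\[
\CR(d,B,T)\ge c\sqrt{d\,\min\Big\{d,\ \log(eB),\ \frac{\log T}{\log d}\Big\}}.
\]
The bound holds when every request is a half-space or the whole space.
\end{theorem}

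With $B$ and $T$ unrestricted, this gives the Euclidean case of Christianson's theorem \cite{christianson}. We give a self-contained construction because we must control the speed and the horizon. It accumulates random-walk fluctuations over many scales, an idea used for metrical task systems in \cite{bcr}.

For $T\ge3d$ and $B\le T$, Theorems~\ref{thm:adaptive} and~\ref{thm:lower} give the following rates.
\begin{center}
\begin{tabular}{|c||c|}\hline
Regime & $\CR(d,B,T)$\\\hline
$B\le\mathrm{poly}(d)$, \ $T\le\exp(\mathrm{poly}(d))$ & between $\Omega(\sqrt d)$ and $\cO(\sqrt{d\log d})$\\\hline
$d\le B\le2^d$, \ $d^{\log B}\le T\le e^B$ & $\Theta(\sqrt{d\log B})$\\\hline
$B\ge2^d$, \ $T\ge d^d$ & $\Theta(d)$\\\hline
$B=T\le d^d$ & between $\Omega(\sqrt{d\log T/\log d})$ and $\cO(\sqrt{d\log T})$\\\hline
\end{tabular}
\end{center}
We add two remarks.
\begin{itemize}
\item Unless $T$ is doubly exponential in $d$, a linear lower bound requires a comparator whose top speed is exponentially larger than its average speed.
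\item The learner need not know $B$. Let $\mathcal B$ consist of $T$ and all numbers $2^{2^i}\le T$. Theorem~\ref{thm:adaptive} then bounds the cost by $\cO(\log\log(3T))$ times $\sum_tf_t(u_t)+K_{B(u)}C_T(u)$, simultaneously for all $u$.
\end{itemize}

\section{Applications}

\subsection{Comparators with Predictable Speed}
Bursts are harmless if they are announced, even crudely. Suppose that with each loss the learner receives a number $b_t\ge0$, and that $\sum_tb_t\le BP$.

\begin{corollary}\label{cor:hint}
The bound of Theorem~\ref{thm:tuned} holds if some path satisfies $\sum_tf_t(u_t)\le L$, $C_T(u)\le P$ and $\norm{\Delta u_t}\le b_t$ for all $t$.
\end{corollary}

Thus speed predictions whose sum overestimates the path length by a factor $\mathrm{poly}(d)$ suffice for a coefficient $\cO(\sqrt{d\log(d\log T)})$. Nested chasing is the special case $b_1=P$ and $b_t=0$ for $t>1$.

\subsection{Dynamic Regret and Drifting Games}
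Now return to the order of play in \cite{jrss}, where the function $f_t$ is revealed after $x_t$ is chosen. Let the losses be convex and $G$-Lipschitz on a closed convex set $\mathcal X\ni0$, and assume that they attain their minima.

\begin{corollary}\label{cor:regret}
Given $B$ and $T$, there is an algorithm such that, for every selection $x_t^*\in\operatorname{argmin}_{\mathcal X}f_t$,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*_t)\big)+C_T(x)\le C(1+G)K_B\,C_T^B(x^*).
\]
For $G=2$ and $\mathcal X=\Real^d$, no algorithm has a coefficient smaller than $\CR(d,B,T)$.
\end{corollary}

The bound applies to the most regular selection of minimizers in hindsight. For example, take $f_t(x)=\max_i(A_tx)_i$ on the simplex, with paths measured from a fixed initial strategy. A player who observes each payoff matrix $A_t$ after the round then has total exploitability and movement controlled by the best sequence of minimax strategies. This uses more feedback than the uncoupled dynamics of \cite{jrss}, but it puts no restriction on how fast the matrices change.

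\section{Conclusion}
When the learner pays for its movement, the price of following a comparator depends on the comparator's burstiness. The optimal Euclidean ratio grows as $\sqrt{d\log B}$ until it reaches order $d$. Our bounds match up to constants in the second and third regimes of the table, and logarithmic gaps remain in the other two. We do not know whether the $\log\log T$ term is necessary, and we have not addressed the running time of the algorithm.

\section*{Appendix: Proofs}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:tilt}.}}
We have
\[
S=\frac{\sqrt d\,w}{\sqrt{d+\norm w^2}},\qquad\nabla S=\frac{\sqrt d}{\sqrt{d+\norm w^2}}\Big(I-\frac{ww^\top}{d+\norm w^2}\Big),
\]
which gives the first three claims. Identity \eqref{eq:parts} is integration by parts.

Since $\varphi(w-a)\le\varphi(w)-\inner{a,S}+\norm a^2/2$, we have $e^{\inner{a,S}}\pi(w)\le e^{\norm a^2/2}\pi(w-a)$. Integrating gives the exponential bound.

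Finally, $\inner{w,S}\ge\sqrt d\norm w-d$, and integration by parts gives $\E[\norm w^{d-1}\inner{w,S}]=(2d-1)\E\norm w^{d-1}$. Hence $\E\norm w^d\le3\sqrt d\,\E\norm w^{d-1}$. By H\"older's inequality, $\E\norm w^d\le(3\sqrt d)^d$. Now use $(\norm w-\kappa)_+\le\kappa(\norm w/\kappa)^d$. $\hfill\blacksquare$\\

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:lag}.}}
The gradient of the objective in \eqref{eq:lag} at $v_t$ is $\Delta x_t$. Optimality over the unit ball gives $\norm{\Delta x_t}=\inner{v_t,\Delta x_t}$. Since $H_{t-1}\succeq0$, we have $2v_t^\top H_{t-1}v_{t-1}\le v_t^\top H_{t-1}v_t+v_{t-1}^\top H_{t-1}v_{t-1}$. Therefore
\[
\norm{\Delta x_t}\le\inner{v_t,\Delta s_t}-\frac\eta2\big(v_t^\top H_tv_t-v_{t-1}^\top H_{t-1}v_{t-1}\big)+\frac\eta2\norm{\Delta H_t}.
\]
Sum over $t$ and use $H_0=0$ and $H_T\succeq0$. $\hfill\blacksquare$\\

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:budget}.}}
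We start with a property of the ticks. Suppose that $n'<n$ have the same level $j$ and lie in the same round. Then $n-2^j$ lies between them, so $e_n=0$. Hence
\begin{equation}\label{eq:one}
\text{each round has at most one tick of each level with }e_n\ne0.
\end{equation}
Also $\norm{e_n}\le2$, and the ticks $n\le3T$ have at most $k$ distinct levels.

{\it Accounting.} Let $\psi(w)=b(\norm w-\kappa)_+=\max_{\norm y\le b}\{\inner{w,y}-\kappa\norm y\}$. By Lemma~\ref{lem:tilt} and $B\le3^d$, we have $T\,\E\psi\le\kappa P$. Separating the last step of a maximizing path in \eqref{eq:h} shows that, almost everywhere,
\[
g_t\triangleq h_{t-1}(w+\xi_{t-1},z)+\psi(w)-h_t(w,z)\ge f_t(X_t)/\lambda\ge0.
\]
By Jensen's inequality, $p_t\triangleq\E'_th_{t-1}(w+\xi_{t-1},z)-h_{t-1}(w,z)\ge0$. These quantities satisfy $\delta_t=p_t+\psi-\E'_tg_t$.

Let $\Pi=\sum_t\E p_t$ be the total cost of the perturbations. Substituting the path from \eqref{eq:promise} into \eqref{eq:h} gives $\E h_T\ge-L/\lambda-\kappa P$. Since $\sum_t\E\delta_t=\E h_T$, we obtain
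\begin{equation}\label{eq:account}
\sum_t\E g_t\le\Gamma+\Pi,\qquad\Sigma\le\tfrac32\Gamma+2\Pi.
\end{equation}

{\it Cost of the perturbations.} Second differences of $h_t$ are nonnegative, and $\pi(w-y)\le e^{\sqrt d\norm y}\pi(w)$. Hence $\nabla^2\Phi_t(y)\preceq e^{\sqrt d\norm y}H_t$. Since $\xi_t$ is centered and independent of $h_t$,
\[
\E p_{t+1}=\E\Phi_t(\xi_t)-\Phi_t(0)\le\tfrac12\E\big[e^{\sqrt d\norm{\xi_t}}\xi_t^\top H_t\xi_t\big].
\]
By \eqref{eq:one}, $\xi_t$ has at most $k$ nonzero terms. The bound $\E e^{a|z_n|}\le e^{a+a^2/2}$, with $a=4\eta\sqrt d\le0.08/k$, gives $\E e^{2\sqrt d\norm{\xi_t}}\le4/3$. As $\xi_t$ is Gaussian, $\E(\xi_t^\top H_t\xi_t)^2\le3(\E\,\xi_t^\top H_t\xi_t)^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:Pi}
\Pi\le\eta^2\sum_{n\le\min\{M,3T\}}e_n^\top H_{t(n)}e_n.
\end{equation}

For a tick $n$ of level $j$, put $t'=t(n-2^j)$ and $t=t(n)$. By \eqref{eq:lag},
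\[
\eta H_te_n=(s_t-s_{t'})-(x_t-x_{t'})-\eta(H_t-H_{t'})v_{t'}.
\]
For fixed $j$, the intervals $(t',t]$ are disjoint. By \eqref{eq:sH}, $\norm{\Delta s_t}\le\sqrt d\,\E|\delta_t|$ and $\norm{\Delta H_t}\le d\,\E|\delta_t|$. Lemma~\ref{lem:lag} then gives $C_T(x)\le(\sqrt d+\eta d/2)\Sigma$. Substituting into \eqref{eq:Pi},
\[
\Pi\le2\eta k\big(2\sqrt d+\tfrac32\eta d\big)\Sigma\le\epsilon\Sigma/10.
\]
Together with \eqref{eq:account}, this gives $\Sigma\le2\Gamma$ and $\Pi\le\epsilon\Gamma/5$. It follows that $M\le T+\Sigma/\tau\le3T$.

{\it Loss.} The weights $1-\eta\inner{v_t,S}$ are nonnegative, have mean one, and are at most $1+\epsilon/50$. By Jensen's inequality,
\[
\sum_tf_t(x_t)\le(1+\epsilon/50)\lambda\sum_t\E g_t\le(1+\epsilon/50)(1+\epsilon/5)\lambda\Gamma\le(1+\epsilon/2)\lambda\Gamma.
\]
This proves the last claim. $\hfill\blacksquare$\\

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:move}.}}
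{\it Step 1: dyadic decomposition.} For a tick $m$ of round $t$, put $F_m=(h_t-h_{t-1})/q_t$. Suppose that $\Psi$ depends only on $w$ and on variables $z_n$ with $t(n)\le t-2$. Then
\begin{equation}\label{eq:tick}
|\E[\Psi F_m]|=|\E[\Psi\delta_t]|/q_t\le\tau\sup|\Psi|.
\end{equation}
Write $n\preceq m$ if $n\le m<n+2^{j(n)}$. The ticks $n\preceq m$ are the partial sums of the binary expansion of $m$, starting from its leading bit. There are at most $k$ of them, and $v(m)=\sum_{n\preceq m}e_n$. With $D_n=\sum_{m\le M:\,n\preceq m}F_m$, we get
\begin{equation}\label{eq:dyadic}
\sum_t\inner{v_t,\Delta s_t}=\sum_m\E\,\partial_{v(m)}F_m=\sum_n\E\,\partial_{e_n}D_n.
\end{equation}
The sum defining $D_n$ runs over consecutive ticks, so it telescopes:
\begin{equation}\label{eq:tel}
D_n=\sum_t\alpha_th_t,\qquad\sum_t|\alpha_t|\le2,
\end{equation}
where $t$ ranges from $t(n)-1$ to the round of the last of these ticks.

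We split \eqref{eq:dyadic} using the following functions of $w$:
\[
a_n=e^{-R^2}\cosh\big(R\inner{v(n),S}\big),\qquad Z_n=\sum_{n'\preceq n}a_{n'},\qquad\chi_n=e^{-Z_n},\qquad\omega_n=1-\chi_n.
\]
Lemma~\ref{lem:tilt} gives $\norm{\nabla a_n}\le Ra_n$ and $\E a_n\le e^{-R^2/2}$. Hence
\begin{equation}\label{eq:omega}
\norm{\nabla\omega_n}\le R,\qquad\E\omega_n\le\bar\omega\triangleq\frac k{BA^{17}}.
\end{equation}

{\it Step 2: typical values of $w$.} By \eqref{eq:parts},
\[
\sum_n\E[\chi_n\partial_{e_n}D_n]=\sum_m\E[F_m\Psi_m],\qquad\Psi_m=\sum_{n\preceq m}\big(\chi_n\inner{e_n,S}-\partial_{e_n}\chi_n\big).
\]
Fix $m$. Index the ticks $n\preceq m$ in increasing order by $l=1,\ldots,i$, and write $v^l,e_l,a_l,Z_l,\chi_l$ for the corresponding quantities. Put $v^0=0$ and $\chi_{i+1}=0$, so that $e_l=v^l-v^{l-1}$.

The definition of $a_l$ gives $|\inner{v^l,S}|\le R+\log(2a_l)/R\le R+Z_l$. Summation by parts yields
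\[
\Big|\sum_l\chi_l\inner{e_l,S}\Big|\le\sum_l(\chi_l-\chi_{l+1})(R+Z_l)\le R+\int_0^\infty ye^{-y}dy=R+1.
\]
It also shows that $\sum_{l'\ge l}\chi_{l'}e_{l'}=\sum_{l'\ge l}(\chi_{l'}-\chi_{l'+1})(v^{l'}-v^{l-1})$ has norm at most $2\chi_l$. Therefore
\[
\Big|\sum_l\partial_{e_l}\chi_l\Big|=\Big|\sum_l\Big\langle\nabla a_l,\sum_{l'\ge l}\chi_{l'}e_{l'}\Big\rangle\Big|\le2R\sum_la_le^{-Z_l}\le2R.
\]
Thus $|\Psi_m|\le3R+1$ everywhere, and \eqref{eq:tick} gives
\begin{equation}\label{eq:typical}
\sum_n\E[\chi_n\partial_{e_n}D_n]\le(3R+1)M\tau.
\end{equation}

{\it Step 3: expressing $e_n$ through earlier vectors.} Let $N=A^{10}$ and fix a level $j$. Partition the ticks into consecutive windows of length $2N2^j$. Each window contains at most $N$ ticks of level $j$. List those with $e_n\ne0$ in order, and assign them alternately to two groups. By \eqref{eq:one}, ticks $n'<n$ in the same group satisfy $t(n')\le t(n)-2$.

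Fix a tick $n$ in a group, and let $n'$ range over the earlier ticks of that group. Define
\[
V=I+\sum_{n'}e_{n'}e_{n'}^\top,\qquad r=V^{-1}e_n,\qquad\gamma_{n'}=\inner{e_{n'},r},\qquad\rho_n^2=e_n^\top V^{-1}e_n\le4.
\]
Then
\begin{equation}\label{eq:ridge}
e_n=r+\sum_{n'}\gamma_{n'}e_{n'},\qquad\norm r^2+\norm\gamma^2=\rho_n^2,\qquad\sum_{n'}|\gamma_{n'}|\le2\sqrt N.
\end{equation}
Adding $e_ne_n^\top$ to $V$ multiplies its determinant by $1+\rho_n^2$. Also $\rho_n^2\le3\log(1+\rho_n^2)$, and the determinant never exceeds $(1+4N)^d$. Summing over the two groups of a window and applying Cauchy--Schwarz,
\begin{equation}\label{eq:ell}
\sum_n\rho_n\le\sqrt{6Nd\log(1+4N)}\le A\sqrt N.
\end{equation}
Here and below we use $A\ge400$, $d\le A/200$ and $k\le A/100$.

{\it Step 4: rare values of $w$.} Let $\partial^z_\gamma=\sum_{n'}\gamma_{n'}\,\partial/\partial z_{n'}$. Every $h_t$ in \eqref{eq:tel} includes the perturbations indexed by $n'$, because $t(n')<t(n)-1$ and $n'\le M\le3T$. If $U$ is a maximizing path for $h_t$, then almost everywhere
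\[
\partial_{e_n}h_t-\partial_rh_t-\eta^{-1}\partial^z_\gamma h_t=\sum_{n'}\gamma_{n'}\inner{e_{n'},U_t-U_{t(n')}}.
\]
The ticks $n'$ and all ticks contributing to $D_n$ lie in one window, and every round has at least one tick. Hence $t-t(n')\le2N2^j$. The speed limit and \eqref{eq:ridge} bound the right side in absolute value by $8N^{3/2}2^jb$. By \eqref{eq:tel} and \eqref{eq:omega},
\begin{equation}\label{eq:swap}
|\E[\omega_n\partial_{e_n}D_n]|\le|\E[\omega_n\partial_rD_n]|+\eta^{-1}|\E[\omega_n\partial^z_\gamma D_n]|+16N^{3/2}2^jb\,\bar\omega.
\end{equation}
By \eqref{eq:parts}, \eqref{eq:tick} and \eqref{eq:omega}, the first term on the right is at most $\rho_n(\sqrt d+R)2^j\tau$.

For the second term we may assume $\gamma\ne0$. Let $\zeta=\sum_{n'}\gamma_{n'}z_{n'}/\norm\gamma$ and $Q=\sqrt{2\log(2T)}$. Let $\beta$ equal one on $[-Q,Q]$, vanish outside $[-Q-1,Q+1]$, and be linear in between. Gaussian integration by parts and \eqref{eq:tick} give
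\[
|\E[\omega_n\beta(\zeta)\partial^z_\gamma D_n]|=\norm\gamma\,\big|\E[\omega_n(\zeta\beta(\zeta)-\beta'(\zeta))D_n]\big|\le\rho_n(Q+2)2^j\tau.
\]
All paths in \eqref{eq:h} stay within distance $bT$ of the origin, so $\eta^{-1}|\partial^z_\gamma D_n|\le8\sqrt NbT$. Also $\zeta$ is independent of $w$, and $\Pr(|\zeta|>Q)\le1/T$. Therefore
\[
\eta^{-1}|\E[\omega_n(1-\beta(\zeta))\partial^z_\gamma D_n]|\le8\sqrt Nb\,\bar\omega.
\]
Each of $\sqrt d$, $R$ and $Q+2$ is at most $A$; for $R$ this uses $B\le3^d$. Since $b\le B\tau$, inequality \eqref{eq:swap} becomes
\begin{equation}\label{eq:rare}
|\E[\omega_n\partial_{e_n}D_n]|\le2^j\tau\big(2A^2\rho_n+24N^{3/2}B\bar\omega\big).
\end{equation}

{\it Step 5: summation.} A level with $2N2^j\le M$ has at most $M/(N2^j)$ windows. By \eqref{eq:ell} and \eqref{eq:rare}, it contributes at most $M\tau(2A^3/\sqrt N+24N^{3/2}B\bar\omega)$.

The remaining levels contain fewer than $2N$ ticks altogether. For each of them, \eqref{eq:tel} gives $|\partial_{e_n}D_n|\le4bT\le4BM\tau$. Their total contribution is at most $8NB\bar\omega M\tau$. Hence
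\[
\sum_n|\E[\omega_n\partial_{e_n}D_n]|\le M\tau\Big(\frac{2kA^3}{\sqrt N}+32kN^{3/2}B\bar\omega\Big)=M\tau\,\frac{2k+32k^2}{A^2}\le2M\tau.
\]
Adding \eqref{eq:typical} and using \eqref{eq:dyadic} completes the proof. $\hfill\blacksquare$\\

\noindent\textbf{\emph{Proof of Theorem~\ref{thm:tuned}.}}
Suppose that the minimum in the statement is not $d$. Then $B\le3^d$, and we run Algorithm~\ref{alg}. Lemmas~\ref{lem:lag}--\ref{lem:move} and $R\ge10$ give
\[
C_T(x)\le(9R+9)\Gamma+\eta d\,\Gamma\le10R\,\Gamma=\epsilon L/2+20R\kappa P.
\]
By Lemma~\ref{lem:budget}, $\sum_tf_t(x_t)\le(1+\epsilon/2)L+60R\kappa P/\epsilon$. Hence
\[
\Cost_T\le(1+\epsilon)L+720R\sqrt d\,P/\epsilon,
\]
and $R^2\le C\log(dB\log T/\epsilon)$.

If the minimum is $d$, let $\tilde f_t(x)=\min_y\{f_t(y)+2\norm{x-y}\}$. This function is finite, convex, and between $0$ and $f_t$. Apply \eqref{eq:sellke} to the losses $\epsilon\tilde f_t/d$. The resulting path has cost at most $(1+\epsilon)L+2dP/\epsilon$ for the losses $\tilde f_t$. Playing the minimizer $y$ in each round costs no more for the losses $f_t$, by the triangle inequality. $\hfill\blacksquare$\\

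\noindent\textbf{\emph{Proof of Theorem~\ref{thm:adaptive}.}}
Theorem~\ref{thm:tuned} also applies to any prefix on which \eqref{eq:promise} holds, since the remaining losses can be set to zero. Define
\[
\Lambda_t(B)=\min_u\Big\{\sum_{r\le t}f_r(u_r)+K_BC_T^B(u)\Big\}.
\]
The minimum is attained and is nondecreasing in $t$. While it is zero, stay at the origin at no cost.

Afterwards, let $\Theta$ be the smallest integer power of two that is at least $\min_{B\in\mathcal B}\Lambda_t(B)$. Let $B$ be the smallest element of $\mathcal B$ with $\Lambda_t(B)\le\Theta$. Simulate the algorithm of Theorem~\ref{thm:tuned} from round one, with $\epsilon=1$, $L=\Theta$ and $P=\Theta/K_B$, and play its current point.

Each pair $(\Theta,B)$ is used during one interval of rounds. Up to the end of that interval, its simulated run costs at most $C\Theta$. Switching between runs through the origin at most doubles the sum of these costs. Summing over $B$ and the geometric sequence of values $\Theta$ gives $\Cost_T\le C|\mathcal B|\min_B\Lambda_T(B)$. $\hfill\blacksquare$\\

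\noindent\textbf{\emph{Proof of Theorem~\ref{thm:lower}.}}
The notation in this proof is independent of the algorithm.

{\it The requests.} Fix positive integers $m,k,N_1,\ldots,N_k$ with $N_k=1$ and $km\le d$. We use $k$ blocks of coordinates $x_{j,1},\ldots,x_{j,m}$. Take an ordered tree of depth $k$ in which each node of depth $j-1$ has $3mN_j$ children. Its $T_0=\prod_j3mN_j$ leaves, from left to right, are the rounds.

A child $\nu$ in the first or last third of its siblings has sign $\sigma_\nu=0$. A child in the middle third has an independent uniform sign $\sigma_\nu\in\{\pm1\}$ and an index $i(\nu)\in\{1,\ldots,m\}$. Each index is used $N_j$ times among the siblings, in a fixed order. Define affine functions by $\ell_{\rm root}=1$ and, at depth $j$,
\[
\ell_\nu(x)=\frac{\ell_{{\rm parent}(\nu)}(x)}{3mN_j}+\sigma_\nu x_{j,i(\nu)},
\]
where terms with $\sigma_\nu=0$ are omitted. Call a leaf $t$ {\it active} if $\sigma_t\ne0$. Its request is $\{x:\ell_t(x)\le0\}$. All other requests are $\Real^d$.

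{\it The learner.} It suffices to consider a deterministic learner. Let $|\nu|$ be the number of leaves under $\nu$, and let $x_t[\nu]$ be the coordinate of $x_t$ assigned to $\nu$. One third of the leaves are active, so
\[
0\ge\sum_{t\text{ active}}\ell_t(x_t)=\frac13+\sum_{\nu:\,\sigma_\nu\ne0}\frac{\sigma_\nu}{|\nu|}\sum_{t\text{ active, under }\nu}x_t[\nu].
\]
In the term for $\nu$, replace each $x_t$ by the position just before the first leaf of $\nu$. That position is independent of $\sigma_\nu$, so the new term has mean zero. The replacement changes the term by at most $\sum_{t\text{ under }\nu}|\Delta x_t[\nu]|$. The nodes on the path to a leaf use at most $k$ coordinates, all distinct. Therefore
\begin{equation}\label{eq:alg}
\E\,C_T(x)\ge\frac1{3\sqrt k}.
\end{equation}

{\it The comparator.} Give the root mass $Y_{\rm root}=1$. At a node $\nu$ of depth $j-1$, let $\theta_i\in\{\pm1\}$ be a majority sign among its children of index $i$. For each child $\nu'$ put
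\[
y_{\nu'}=1-\theta_{i(\nu')}\sigma_{\nu'}\in\{0,1,2\},\qquad Y_{\nu'}=\frac{y_{\nu'}Y_\nu}{3mN_j}.
\]
The sum of the $y_{\nu'}$ lies in $[2mN_j,3mN_j]$.

During the middle third of $\nu$, the comparator holds $u_{j,i}=-\theta_iY_\nu/(3mN_j)$ for all $i$. This target in block $j$ has norm $Y_\nu/(3\sqrt mN_j)$. Block $j$ moves straight from zero to the target during the first third, and back during the last third. By induction on depth, $\ell_\nu(u_t)=Y_\nu$ for every leaf $t$ under $\nu$. Since $N_k=1$, every active leaf has mass zero, so $u$ is feasible.

A sum of $N$ independent signs has expected absolute value at least $\sqrt{N/3}$, by its second and fourth moments. Hence level $j$ multiplies the expected total mass by at most $1-1/(3\sqrt{3N_j})$.

Let $n=2^s$. From the root down, use phases $r=0,\ldots,s$, where phase $r$ consists of $12n2^{-r}$ levels with $N_j=n^24^{-r}$. Then $k<24n$ and $N_k=1$. Each phase multiplies the expected total mass by at most $e^{-4/\sqrt3}<1/8$.

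{\it Timing the moves.} We make all blocks of a phase move together. For phase $r$, put $\mu^r_\nu=Y_\nu$ at the depth where the phase begins. Extend $\mu^r$ down to the leaves by splitting the value of each node among its children in proportion to $y_{\nu'}$. Then $\mu^r_\nu\ge Y_\nu$, and each outer third of $\nu$ receives at least $\mu_\nu^r/3$. Moreover,
\[
\E\sum_t\mu_t^r\le8^{-r},\qquad\mu_t^r\le3^k/T_0.
\]
Within an outer third, a block of phase $r$ takes steps proportional to $\mu_t^r$. Its step in round $t$ then has norm at most $\mu_t^r/(\sqrt mN_j)$. Different blocks are orthogonal, so
\[
\norm{\Delta u_t}\le\sum_{r=0}^s\frac{\sqrt{12n2^{-r}}}{\sqrt m\,n^24^{-r}}\,\mu_t^r=\frac{\sqrt{12}}{n^{3/2}\sqrt m}\sum_{r=0}^s2^{3r/2}\mu_t^r.
\]
It follows that
\[
\E\,C_T(u)\le\frac6{n^{3/2}\sqrt m},\qquad T_0\max_t\norm{\Delta u_t}\le\frac{6\cdot3^k}{\sqrt m}.
\]

If $T\ge T_0$, insert $\lfloor T/T_0\rfloor-1$ trivial requests before each round, interpolate $u$ linearly, and pad the end with trivial requests. This preserves \eqref{eq:alg} and gives $T\max_t\norm{\Delta u_t}\le12\cdot3^k/\sqrt m$. If also $B\ge e^{28n}\ge n^{3/2}3^k$, then $\E\,C_T^B(u)\le18/(n^{3/2}\sqrt m)$. Comparing with \eqref{eq:alg},
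\begin{equation}\label{eq:ratio}
\CR(d,B,T)\ge n\sqrt m/270.
\end{equation}

{\it Parameters.} Let $a=\min\{d,\log B,\log T/\log d\}$. If $a\ge48$, let $n$ be the largest power of two not exceeding $a/48$, and let $m=\lfloor d/(24n)\rfloor\ge d/(48n)$. Then $km\le d$, $e^{28n}\le B$, and $T_0\le(3mn^2)^{24n}\le d^{48n}\le T$. Thus \eqref{eq:ratio} gives $\CR(d,B,T)\ge c\sqrt{da}$.

If $a<48$, use a tree with one level, $N_1=1$ and $m=d$. Then $T_0=3d$, and after stretching time as above, $C_T^B(u)\le2/\sqrt d$. By \eqref{eq:alg}, $\CR(d,B,T)\ge\sqrt d/6$. The two cases together prove the theorem. $\hfill\blacksquare$\\

\noindent\textbf{\emph{Proof of Corollary~\ref{cor:hint}.}}
Before round $t$, simulate $\lfloor b_tT/(BP)\rfloor$ rounds with zero loss. At most $T$ rounds are added, and we pad the horizon to $2T$. The interpolated comparator has the same loss and length, and its speed is at most $BP/T$. Apply Theorem~\ref{thm:tuned} with $2T$ and $2B$. Omitting the simulated rounds does not increase the cost. $\hfill\blacksquare$\\

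\noindent\textbf{\emph{Proof of Corollary~\ref{cor:regret}.}}
Apply Theorem~\ref{thm:adaptive} with $\mathcal B=\{B\}$ to the losses $f_t-\min_{\mathcal X}f_t$, extended by $+\infty$ outside $\mathcal X$. Call its points $y_t$, and play $x_t=y_{t-1}$. Then $f_t(x_t)\le f_t(y_t)+G\norm{\Delta y_t}$ and $C_T(x)\le C_T(y)$, which gives the upper bound.

Conversely, given requests $\mathcal K_t$, take $f_t=2\,\mathrm{dist}(\cdot,\mathcal K_t)$. Projecting $x_t$ onto $\mathcal K_t$ gives a chasing algorithm with movement at most $C_T(x)+\sum_tf_t(x_t)$. Every feasible path is a selection of minimizers, so the lower bound follows. $\hfill\blacksquare$

\end{document}
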